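\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ber}{\mathrm{Bernoulli}}

\title{A short proof for the linear Bernoulli factory\\
via Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact sampling methods sometimes need a $\Ber(ap)$ variate when $a$ is
known but $p$ is accessible only through $\Ber(p)$ draws. Flegal and Herbei
gave an algorithm for this task and found the distribution of the number of
draws it uses. Their proof depends on general results about polynomial
envelopes and reverse time martingales. We prove the same theorem, with the
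same constant and range of parameters, from Jensen's inequality and the law
of large numbers. The proof takes less than a page and shows that the number
of draws is independent of the entire input sequence. We also give a second
factory, based on proportional betting, which needs no smoothing or
polynomial approximation and whose number of draws has exponential tails.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a simulation has to accept a proposal with probability $ap$. The
constant $a$ is known, whereas $p$ cannot be computed and is available only
through i.i.d.\ $\Ber(p)$ draws. This situation occurs in exact sampling for
regenerative processes \citep{AGT}. A procedure that converts finitely many
such draws into one $\Ber(f(p))$ variate is called a \emph{Bernoulli
factory} for $f$. \citet{KO} determined which functions have one. For $ap$
with $a>1$ we must keep $ap$ away from one, so we assume $ap\le1-\omega$ for
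a known $\omega>0$.

\citet{NP} built factories from pairs of Bernstein polynomials, and
\citet{LKPR} made them implementable by means of reverse time martingales.
\citet{FH} applied this method to a smooth concave extension of $ap$, which
greatly reduced the minimum number of inputs. Their Theorem~1, on which
their exact sampler rests, asserts that (i) the output is $\Ber(ap)$ and
(ii) more than $n$ inputs are needed with probability exactly
$a^2/(n\delta\sqrt{2e})$, where $\delta<\omega$ is a smoothing parameter.
The proof appeals to Lemma~6 of \citet{NP} and to Proposition~3.1 and
Theorem~2.5 of \citet{LKPR}. The last of these shows that a random rescaling
of intervals preserves expectations. It does so by writing each increment as
a product of random ratios and conditioning successively along a reverse
filtration.

Later work has concentrated on other algorithms. \citet{TB} modified the
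envelopes. \citet{H16} used a random walk on the exponent of $(ap)^i$,
analyzed in stages, to obtain a mean of at most $9.5a/\omega$ inputs; see
also \citet{H17}, and \citet{PN} for a self-contained version when
$ap\le1/4$. \citet{KKLS} and \citet{Taylor} used approximation theory to
construct factories that choose their sample size in advance, for targets
with values in $(0,1)$. We know of no proof of (i) and (ii) other than the
original one.

In this paper we prove (i) and (ii) directly. The observation behind the
proof is that, in the Flegal--Herbei algorithm, \emph{the rescaling factor
is identically one}. The lower endpoint is therefore a plain sum whose
expectation telescopes, and the martingale and envelope theorems can be
dropped. We keep two earlier ideas: comparing one uniform variable with
nested random intervals \citep{LKPR}, and controlling an increment by the
variance of a half sample \citep{NP}. Each takes a few lines and is proved
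here.

If any factory for $ap$ will do, the smooth extension and the intervals can
be dropped too. We show that a weighted sum of the inputs, with weights
chosen by a betting rule, is an unbiased estimator of $ap$ that always lies
in $[0,1]$.

Section~\ref{sec:factory} states the algorithm and theorem of \citet{FH}.
Section~\ref{sec:betting} gives the betting factory and compares input
counts, and Section~\ref{sec:dis} discusses the scope of the arguments. The
two proofs, in Appendices~\ref{app:main} and~\ref{app:bet}, are independent
of each other and use no result from the works cited above.

\section{Bernoulli factory}\label{sec:factory}

Let $W=\{W_n\}_{n\ge1}$ be i.i.d.\ $\Ber(p)$ and let $G_0$ be an independent
$\mathrm{Uniform}(0,1)$ variable. Write $H_n=W_1+\dots+W_n$ and
$X_n=H_n/n$.

\subsection{Target function}

Fix $a>0$ and $0<\delta<\omega<1$. With $t_+=\max\{t,0\}$, the target
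function of \citet{FH} can be written as
\[
f(x)=\int_0^{ax}\exp\left\{-\frac{(t-1+\omega)_+^2}{\delta^2}\right\}dt,
\qquad 0\le x\le1 .
\]
Thus $f(x)=ax$ whenever $ax\le1-\omega$. Differentiating twice gives
$f''(x)=-(2a^2/\delta)\,ue^{-u^2}$ with $u=(ax-1+\omega)_+/\delta$. Since
$\int_0^\infty e^{-u^2}du<1$ and $ue^{-u^2}\le1/\sqrt{2e}$, we have
\begin{equation}\label{eq:f}
0\le f\le f(1)<1\quad\text{and}\quad -C\le f''\le0,
\qquad\text{where } C=\frac{2a^2}{\delta\sqrt{2e}} .
\end{equation}

\subsection{Algorithm and input count}

Let $n_0$ be the least of $2,4,8,\dots$ for which $f(1)+C/(2n_0)\le1$. The
algorithm inspects the inputs at the sample sizes in
$\mathcal D=\{n_0,2n_0,4n_0,\dots\}$.

\noindent\hrulefill
\begin{algorithm}[\citealp{FH}]\label{alg:FH}
\mbox{}
\begin{enumerate}
\item Start from $n=n_0$, $\tilde L_{n/2}=0$ and $\tilde U_{n/2}=1$.
\item Put $L_n=f(X_n)$ and $U_n=L_n+C/(2n)$.
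\item If $n=n_0$, put $L_n^*=0$ and $U_n^*=1$. Otherwise put
\[
L_n^*=\sum_{i=0}^{n/2}
\frac{\binom{n/2}{i}\binom{n/2}{H_n-i}}{\binom{n}{H_n}}\,
f\!\left(\frac{2i}{n}\right)
\quad\text{and}\quad U_n^*=L_n^*+\frac Cn .
\]
\item Put
\[
\tilde L_n=\tilde L_{n/2}+(L_n-L_n^*)
\frac{\tilde U_{n/2}-\tilde L_{n/2}}{U_n^*-L_n^*},
\qquad
\tilde U_n=\tilde U_{n/2}-(U_n^*-U_n)
\frac{\tilde U_{n/2}-\tilde L_{n/2}}{U_n^*-L_n^*}.
\]
\item Stop with $B=1$ if $G_0\le\tilde L_n$, and with $B=0$ if
$G_0\ge\tilde U_n$. Otherwise double $n$ and go to Step~2.
\end{enumerate}
\end{algorithm}
\noindent\hrulefill

Let $N$ be the final value of $n$, that is, the number of inputs used.

\begin{theorem}[\citealp{FH}, Theorem 1]\label{th:main}
Let $a>0$, $0<\delta<\omega<1$ and $ap\le1-\omega$. Then
Algorithm~\ref{alg:FH} stops almost surely, $B\sim\Ber(ap)$, and
\[
\Pr(N>n)=\frac{a^2}{n\delta\sqrt{2e}}\qquad\text{for every }n\in\mathcal D .
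\]
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
We have made two conventions explicit. First, the tail formula refers to the
sample sizes the algorithm visits. As $N\in\mathcal D$, these determine the
whole distribution of $N$. Second, the values $L_{n_0}^*=0$ and
$U_{n_0}^*=1$ are those of Algorithm~4 of \citet{LKPR}, which \citet{FH}
specialize. Their display does not single out the first pass, but it has to
be read this way. Otherwise, for $a\le1-\omega$, linearity of $f$ would give
$L_n^*=L_n$ and $\tilde L_n=0$ for all $n$, and the output would never be
one. Their sum for $U_n^*$ equals $L_n^*+C/n$ because its weights add to
one.
\end{remark}

\begin{remark}
The proof shows that $N$ is independent of $W$, and that
$\Pr(N=n,B=1\mid W)=L_n-L_n^*$. Hence one may draw $N$ first and, when
$N=n$, read $n$ inputs and return one with probability
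$(L_n-L_n^*)/\Pr(N=n)$. Algorithm~\ref{alg:FH} is thus equivalent to a
mixture of fixed sample size procedures. Such mixtures go back to
\citet{KO}; mixtures of differences of successive polynomial approximations
appear in \citet{Occil} and \citet{Taylor}.
\end{remark}

\section{Bernoulli factory via betting}\label{sec:betting}

Theorem~\ref{th:main} implies $E(N)=\infty$, as \citet{TB} point out. This
section gives an equally elementary factory without that defect.

It suffices to find an unbiased estimator of $ap$ with values in $[0,1]$ and
compare it with $G_0$. If each stake $s_n\ge0$ is chosen before $W_n$ is
seen and the stakes add up to $a$, then $\sum s_nW_n$ is unbiased. To keep
this sum below one, picture a gambler who starts with capital $\eta$ and in
round $n$ receives $qs_n$ and pays $s_nW_n$. If $\eta+qa=1$ and the gambler
is never in debt, the payments total at most one. Staking a fixed fraction
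of the capital avoids debt. If $q>p$ and the fraction is small, the capital
tends to grow, so the total stake soon reaches $a$.

Proportional betting is due to \citet{Kelly}, and capital processes of this
form are used by \citet{WR} for inference on bounded means. We have not seen
them used to build a Bernoulli factory.

For $a\le1$ the estimator $aW_1$ already works, so let $a>1$. Set
$\eta=\omega/3$ and $q=(1-\eta)/a$.

\noindent\hrulefill
\begin{algorithm}\label{alg:bet}
\mbox{}
\begin{enumerate}
\item Start from $n=1$, $S_0=Y_0=0$ and $K_0=\eta$.
\item Put $s_n=\min\{\eta K_{n-1},\,a-S_{n-1}\}$, read $W_n$, and put
\[
S_n=S_{n-1}+s_n,\qquad Y_n=Y_{n-1}+s_nW_n,\qquad K_n=\eta+qS_n-Y_n .
\]
\item If $S_n=a$, stop with $N=n$ and $B=I(G_0\le Y_n)$. Otherwise increase
$n$ by one and go to Step~2.
\end{enumerate}
\end{algorithm}
\noindent\hrulefill

\begin{theorem}\label{th:bet}
Let $a>1$, $0<\omega<1$ and $ap\le1-\omega$. Then Algorithm~\ref{alg:bet}
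returns $B\sim\Ber(ap)$, and its input count satisfies
\[
\Pr(N>n)\le\frac3\omega\exp\left\{-\frac{n\omega^2}{9a}\right\}
\quad\text{for all }n\ge1,
\qquad E(N)\le1+\frac{18a}{\omega^2} .
\]
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:bet}.
\end{proof}

\begin{remark}
Taking $a=2$ recovers the exponential tails in Theorem~1 of \citet{NP}, in
the setting where an auxiliary uniform variable is allowed.
\end{remark}

\subsection{Bernoulli factory example}

Table~\ref{tab:counts} uses the settings $\omega=1/5$ and $\delta=1/6$ of
\citet{FH}. All entries come from the formulas above and hold for every
admissible $p$. For $a=10$ and $a=20$, the mean count of
Algorithm~\ref{alg:bet} is below the minimum count of
Algorithm~\ref{alg:FH}. The bound of \citet{H16} is smaller throughout.

\begin{table}[ht]
\centering
\caption{Input counts for one $\Ber(ap)$ variate.}\label{tab:counts}
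\medskip
\begin{tabular}{l|cccc}
$a$ & 2 & 5 & 10 & 20\\ \hline
Algorithm~\ref{alg:FH}, minimum $n_0$ & 256 & 2048 & 8192 & 32768\\
Algorithm~\ref{alg:bet}, bound on mean & 901 & 2251 & 4501 & 9001\\
\citet{H16}, bound on mean & 95 & 237.5 & 475 & 950
\end{tabular}
\end{table}

\section{Discussion}\label{sec:dis}

The proof of Theorem~\ref{th:main} shows that Algorithm~\ref{alg:FH} returns
a $\Ber(f(p))$ variate for every $p\in[0,1]$ and every $f$ satisfying the
inequalities at \eqref{eq:f} for some $C>0$. The cancellation occurs because
the gap $U_n-L_n$ does not depend on the inputs. When that gap is random the
rescaling matters, and the theory of \citet{LKPR} is the appropriate tool.

Theorem~\ref{th:bet} concerns a different algorithm, so it complements
Theorem~\ref{th:main} and does not imply it. Its bound on the mean is of
order $a/\omega^2$, whereas \citet{H16} attains $a/\omega$. Its advantage is
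the brevity of the construction and the proof.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Use Steps 2--4 to define all quantities for every $n\in\mathcal D$, whether
or not the algorithm has stopped. They are functions of $W$ alone. For
$n>n_0$ the weights in Step~3 are $\Pr(H_{n/2}=i\mid H_n)$, so
\[
\Delta_n:=L_n-L_n^*=f(X_n)-E[f(X_{n/2})\mid H_n].
\]

\emph{The rescaling cancels.} We claim that $\tilde U_n-\tilde L_n=C/(2n)$.
This holds at $n_0$, where $\tilde L_{n_0}=L_{n_0}$ and
$\tilde U_{n_0}=U_{n_0}$. If it holds at $n/2$, the fraction in Step~4 is
$(C/n)/(C/n)=1$. That step then reads
\begin{equation}\label{eq:update}
\tilde L_n=\tilde L_{n/2}+\Delta_n,\qquad
\tilde U_n=\tilde U_{n/2}-\left(\frac C{2n}-\Delta_n\right),
\end{equation}
which gives the claim at $n$. Since $E\Delta_n=Ef(X_n)-Ef(X_{n/2})$,
summing also gives $E\tilde L_n=Ef(X_n)$.

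\emph{The intervals are nested.} Let $n>n_0$. Given $H_n$, the variables
$W_1,\dots,W_n$ are exchangeable with constant sum. Each therefore has
conditional mean $X_n$ and variance at most $1/4$, and their common
covariance is nonpositive because
$\Var(W_1\mid H_n)+(n-1)\Cov(W_1,W_2\mid H_n)=0$. Hence $X_{n/2}$ has
conditional mean $X_n$ and conditional variance at most $1/(2n)$. By
\eqref{eq:f}, $f(x)$ is concave and $f(x)+Cx^2/2$ is convex. Jensen's
inequality for these two functions yields
\[
0\le\Delta_n\le\frac C2\Var(X_{n/2}\mid H_n)\le\frac C{4n}.
\]
By \eqref{eq:update} the intervals $(\tilde L_n,\tilde U_n)$ are nested. The
first lies in $[0,1]$ by the choice of $n_0$.

\emph{Conclusion.} By nesting, $N>n$ exactly when
$\tilde L_n<G_0<\tilde U_n$, and the algorithm has returned one by sample
size $n$ exactly when $G_0\le\tilde L_n$. As $G_0$ is uniform and
independent of $W$,
\[
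\Pr(N>n\mid W)=\frac C{2n}=\frac{a^2}{n\delta\sqrt{2e}}
\qquad\text{and}\qquad
\Pr(N\le n,\,B=1)=E\tilde L_n=Ef(X_n).
\]
The first identity gives the tail formula and shows that $N<\infty$ almost
surely. Let $n\to\infty$ in the second. Since $f$ is bounded and continuous,
the law of large numbers gives $\Pr(B=1)=f(p)=ap$.
\end{proof}

\section{Proof of Theorem~\ref{th:bet}}\label{app:bet}

\begin{proof}
Continue Step~2 for all $n$, so that $s_n=0$ for $n>N$.

\emph{Range.} By induction, $s_n\ge0$, $S_n\le a$ and
\[
K_n=K_{n-1}+s_n(q-W_n)\ge(1-\eta)K_{n-1}>0 .
\]
Also $Y_n\ge0$ and $Y_n+K_n=\eta+qS_n\le1$. Thus $Y_n$ and $K_n$ lie in
$[0,1]$.

\emph{Stopping.} Let $Z_i=1+\eta(q-W_i)$ and $M_i=Z_1\cdots Z_i$, with
$M_0=1$. On $\{N>n\}$ we have $s_i=\eta K_{i-1}$, and hence $K_i=\eta M_i$,
for all $i\le n$. Put $\rho=E(1/Z_1)$ and $h=1-\eta+\eta q\in[1-\eta,1]$.
Since $ap\le1-3\eta$,
\[
1-\rho=1-\frac ph-\frac{1-p}{1+\eta q}
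=\frac{\eta(qh-p)}{h(1+\eta q)}
\ge\frac{\eta\{(1-\eta)^2-(1-3\eta)\}}{a(1+\eta)}=\frac{\eta^2}a .
\]
As $K_n\le1$, Markov's inequality gives
\[
\Pr(N>n)\le\Pr(M_n^{-1}\ge\eta)\le\rho^n/\eta\le\eta^{-1}e^{-n\eta^2/a},
\]
which is the stated tail bound. In particular $N<\infty$ almost surely.

\emph{Output.} Each $s_n$ is a function of $W_1,\dots,W_{n-1}$, and
$\sum_ns_n=a$ almost surely. All terms being nonnegative,
\[
\Pr(B=1)=E(Y_N)=\sum_{n\ge1}E(s_nW_n)=p\sum_{n\ge1}E(s_n)=ap .
\]

\emph{Mean count.} Let $c=a/\eta^2$. On $\{N>n\}$ we have
$\sum_{i=0}^{n-1}M_i=S_n/\eta^2<c$, so $\sum_{i=0}^{n-1}M_i^{-1}\ge n^2/c$
by the Cauchy--Schwarz inequality. The latter sum has mean at most
$1/(1-\rho)\le c$. Markov's inequality now gives $\Pr(N>n)\le c^2/n^2$, and
so
\[
E(N)\le1+\int_0^\infty\min\{1,c^2/x^2\}\,dx=1+2c=1+\frac{18a}{\omega^2}.
\qedhere
\]
\end{proof}

\end{document}
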